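\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algorithmic}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SW}{\mathsf{SW}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\U}{\mathcal{U}}

\title{Combinatorial Walrasian Equilibrium via Bipartite Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a combinatorial Walrasian equilibrium (CWE), a seller groups indivisible items into bundles and prices them so that every buyer can receive a most preferred collection of bundles. Some bundles may stay unsold. Feldman, Gravin and Lucier proved that, for arbitrary monotone valuations, any allocation can be turned into a CWE with at least half of its social welfare, in polynomial time given demand queries over bundles. Their proof constructs an ascending auction and then redesigns it to run in polynomial time.

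We give a short proof of the same theorem that needs no auction. The algorithm computes a maximum-weight matching under fixed weights, merges some bundles, and repeats. With $n$ buyers it stops after at most $n$ matchings, and it computes equilibrium prices only once, at the end.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Prices let a market settle competing claims without further coordination: each buyer picks what she likes best, and the picks do not collide. When goods are indivisible and preferences are combinatorial, it is far from clear that such prices can support an outcome of high value. This paper revisits a general positive result on this question, and shows that it follows from elementary properties of matchings.

\paragraph{Background: Combinatorial Walrasian Equilibrium.}
A Walrasian equilibrium prices the individual items so that every buyer gets a set she demands and the market clears. Outside the class of gross substitutes valuations it may fail to exist \cite{GS99}. Feldman, Gravin and Lucier \cite{FGL} proposed letting the seller package the items into indivisible bundles and leave some bundles unsold. They called the resulting notion a \emph{combinatorial Walrasian equilibrium} (CWE). They showed that a CWE can always attain $1/2$ of the optimal social welfare, and that no fraction above $2/3$ can be guaranteed.

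\paragraph{Our Results.}
We give a new proof of their main result, including its computational part.

\medskip
\noindent\textbf{Result (2-approximation for social welfare \cite{FGL}):}
For arbitrary monotone normalized valuations and any given allocation $\bY$, a CWE $(\bX,p)$ with $\SW(\bX)\ge\frac12\SW(\bY)$ can be computed in polynomial time, using demand queries over bundles.
\medskip

The query model is that of \cite{FGL}, and is spelled out in Section~\ref{sec:model}. The existence of the equilibrium (Section~\ref{sec:sw}) is proved from first principles. The running time (Section~\ref{sec:poly}) relies on two textbook algorithms, for bipartite matching and for shortest paths, applied to explicit graphs with at most $2n$ vertices, where $n$ is the number of buyers.

\paragraph{Our techniques.}
The original proof runs an auction in which bundles are merged and prices rise. To make the auction polynomial, it raises prices after each step as far as the current owners will tolerate. It shows that this discrete procedure simulates a continuous one, and extracts from it an ordering of the buyers and a fallback set for each of them. The ordering is then used to bound a recursive chain of evictions \cite[Section~4]{FGL}. Throughout, every owner must continue to demand her bundle at the changing prices.

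We replace all of this with one relaxation. Fix reserve prices once and for all. Let each buyer take any union of bundles at its reserve price, and \emph{ignore all overlaps, except that two buyers may not take the same single bundle}. Maximizing total surplus under this rule is a bipartite matching problem. If some buyer takes two or more bundles in the optimum, we merge them and solve again. If nobody does, the optimum is a genuine allocation, and the dual prices of the matching make it a CWE. Termination is immediate, because every round reduces the number of bundles. The one point that needs an argument is that merged bundles end up sold, and this takes a paragraph (Lemma~\ref{lem:merge}).

The gain is in simplicity and not in speed. We use $O(n^4)$ demand queries, whereas a direct count gives $O(n^3)$ for the algorithm of \cite{FGL}.

\paragraph{Related Work.}
Several ingredients are taken from \cite{FGL}: the reserve $\frac12v_j(Y_j)$ on each set $Y_j$, the use of irrevocable merges, the requirement that unsold bundles be original ones, and the final accounting of welfare as revenue plus utility. What is new here is the relaxation, and the resulting construction of the equilibrium.

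We know of no earlier proof of the theorem that avoids the ascending auction. Dobzinski, Feldman, Talgam-Cohen and Weinstein \cite{DFTW} restate the guarantee of that auction for general starting prices and apply it to equilibria that clear the market; such equilibria are also studied by Feldman and Lucier \cite{FL}. Cohen-Addad, Eden, Feldman and Fiat \cite{CEFF} give a short proof that half-value bundle prices obtain half the welfare when buyers arrive one at a time. There a buyer may prefer a bundle sold before her arrival, so the outcome need not be a CWE.

Our matching arguments have classical roots. Lemma~\ref{lem:prices} is the duality theorem for the assignment market \cite{Kuhn,SS}, in the form we need. We include its standard longest-path proof, which is also familiar from envy-free subsidies \cite{HS}. Guruswami et al.\ \cite{GHKKKM} use matchings with reserve prices to price items for unit-demand buyers. Lemma~\ref{lem:merge} is a variant of the fact that the goods in an assignment market are substitutes \cite{Shapley}, and its repair step is in the spirit of Mendelsohn and Dulmage \cite{MD}.

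\section{Model and preliminaries}
\label{sec:model}

There are $n$ buyers and a finite set $M$ of items. Buyer $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$ that is monotone under inclusion, with $v_i(\emptyset)=0$. An \emph{allocation} $\bX=(X_1,\dots,X_n)$ consists of disjoint subsets of $M$. We write $X_0$ for the set of remaining items, and $\SW(\bX)=\sum_{i=1}^n v_i(X_i)$ for the social welfare.

Let $\Gamma$ be a partition of $M$ into nonempty sets, called \emph{bundles}. Let $\U(\Gamma)$ be the family of all unions of bundles, including $\emptyset$. Nonnegative bundle prices $p$ extend additively to $\U(\Gamma)$. An allocation with all $X_i\in\U(\Gamma)$ is \emph{stable} for $(\Gamma,p)$ if
\[
v_i(X_i)-p(X_i)\ \ge\ v_i(T)-p(T)\qquad\text{for every buyer $i$ and every } T\in\U(\Gamma).
\]
The pair $(\bX,p)$ is a \emph{CWE} if this holds for the partition formed by the nonempty sets among $X_0,X_1,\dots,X_n$. Stability for any $\Gamma$ yields a CWE: offering each of $X_0,\dots,X_n$ as one bundle, at its total price, only removes alternatives $T$.

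A \emph{demand query} presents buyer $i$ with $\Gamma$ and $p$, and returns some $T\in\U(\Gamma)$ maximizing $v_i(T)-p(T)$, with ties broken arbitrarily. Like the algorithm of \cite{FGL}, ours also reads values $v_i(S)$. These can themselves be obtained from demand queries (cf.\ \cite{BN}). If values are $L$-bit integers, offer $M\setminus S$ at the prohibitive price $2^L$, and binary search over half-integer prices for the bundle $S$.

\subsection{Relaxed allocations}

Fix the given allocation $\bY$. By monotonicity, handing $Y_0$ to buyer~1 does not lower $\SW(\bY)$, so we assume $Y_0=\emptyset$. From now on every bundle will be a union of sets $Y_j$. For any such union $T$, define its \emph{reserve} and its \emph{surplus} to buyer $i$ by
\[
r(T)=\frac12\sum_{j:\,Y_j\subseteq T}v_j(Y_j),\qquad\qquad w_i(T)=v_i(T)-r(T).
\]
These quantities never change. Note that $r$ is additive and that $r(M)=\frac12\SW(\bY)$.

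A \emph{relaxed allocation} for $\Gamma$ is a list $\bX=(X_1,\dots,X_n)$ of sets in $\U(\Gamma)$ in which no bundle of $\Gamma$ appears twice as an entry. Nothing else is required: a union of two or more bundles may be repeated, and may overlap any other entry. A bundle is \emph{held} in $\bX$ if it \emph{equals} some $X_i$. We call $\bX$ \emph{optimal} if it maximizes the total surplus $\sum_i w_i(X_i)$ among the relaxed allocations for $\Gamma$.

An optimal relaxed allocation is supported by surcharges on the held bundles alone.

\begin{lemma}
\label{lem:prices}
Let $\bX$ be an optimal relaxed allocation for $\Gamma$. There is a function $q:\U(\Gamma)\to\mathbb{R}_{\ge0}$, positive only on bundles held in $\bX$, such that
\begin{equation}
\label{eq:support}
w_i(X_i)-q(X_i)\ \ge\ w_i(T)-q(T)\qquad\text{for every buyer $i$ and every } T\in\U(\Gamma).
\end{equation}
\end{lemma}

\begin{proof}
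Form a directed multigraph on $\U(\Gamma)$ in which each buyer $i$ has an arc from $X_i$ to every $T$, of length $w_i(T)-w_i(X_i)$. Consider a simple cycle, or a simple path whose last vertex is not a held bundle. Its arcs have distinct tails, so they belong to distinct buyers. Move each of these buyers along her arc. The result is a relaxed allocation, since no set is entered twice and every held bundle that is entered is also vacated. By optimality, the cycle or path has length at most $0$.

Let $q(T)$ be the greatest length of a walk ending at $T$, where the walk may start anywhere and may have no arcs. No cycle is positive, so the maximum is attained by a simple path. Thus $q(T)\ge0$, with equality unless $T$ is a held bundle. Extending a longest walk to $X_i$ by an arc of buyer $i$ gives $q(T)\ge q(X_i)+w_i(T)-w_i(X_i)$, which is \eqref{eq:support}.
\end{proof}

\section{Social welfare approximation}
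\label{sec:sw}

Algorithm~\ref{alg:main} merges bundles until the optimal relaxed allocation is a genuine allocation. After each merge it computes a new optimum from scratch. If that optimum abandons a bundle that was some buyer's set in the previous round, line~5 sends the buyer back to it.

\begin{algorithm}[ht]
\caption{Match and merge}
\label{alg:main}
\textbf{Input:} Valuations $v_1,\dots,v_n$; an allocation $\bY$ with $Y_0=\emptyset$\\
\textbf{Output:} A CWE $(\bX,p)$
\begin{algorithmic}[1]
\STATE $\Gamma\leftarrow\{Y_j: Y_j\neq\emptyset\}$; \ $\bX\leftarrow$ an optimal relaxed allocation for $\Gamma$
\WHILE{some $X_a$ is a union of two or more bundles}
  \STATE replace these bundles in $\Gamma$ by the single bundle $X_a$
  \STATE $\bZ\leftarrow$ an optimal relaxed allocation for $\Gamma$
  \STATE \textbf{while} some $X_i$ is a bundle of $\Gamma$ that is not held in $\bZ$ \textbf{do} $Z_i\leftarrow X_i$
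  \STATE $\bX\leftarrow\bZ$
\ENDWHILE
\STATE \textbf{return} $\bX$ and the prices $p(B)=r(B)+q(B)$ for $B\in\Gamma$, with $q$ from Lemma~\ref{lem:prices}
\end{algorithmic}
\end{algorithm}

We first check that line~5 merely breaks ties.

\begin{lemma}
\label{lem:merge}
Suppose $\bX$ is optimal at the start of an iteration. Then line~5 stops after at most $n$ moves, and leaves $\bZ$ an optimal relaxed allocation for the new partition.
\end{lemma}

\begin{proof}
Each move goes to a bundle that is not held, so $\bZ$ remains a relaxed allocation. A buyer $i$ who has moved holds $X_i$, and so never moves again.

Let $q$ be given by Lemma~\ref{lem:prices} for $\bX$ and the old partition. Every $Z_i$ is a union of old bundles, so we may write
\[
\sum_i w_i(Z_i)\ =\ \sum_i\bigl(w_i(Z_i)-q(Z_i)\bigr)\ +\ \sum_i q(Z_i).
\]
By \eqref{eq:support}, no move decreases the first sum on the right. The only sets that can contribute to the second sum are the old bundles that were held in $\bX$ and survived the merge. Each of these appears in $\bZ$ at most once before line~5, and exactly once after it. Hence line~5 as a whole decreases neither sum, and $\bZ$ is still optimal.
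\end{proof}

\begin{theorem}
\label{th:sw}
For any monotone normalized valuations and any allocation $\bY$, Algorithm~\ref{alg:main} stops after at most $n-1$ merges and yields a CWE $(\bX,p)$ with $\SW(\bX)\ge\frac12\SW(\bY)$.
\end{theorem}

\begin{proof}
\emph{Termination.} There are at most $n$ bundles initially, and every merge reduces their number. At the end each $X_i$ is empty or a single bundle, and no bundle appears twice, so $\bX$ is an allocation. By Lemma~\ref{lem:merge} and induction it is also an optimal relaxed allocation, so line~7 is well defined.

\emph{Stability.} Since $q$ is nonnegative and vanishes outside $\Gamma$, the additive prices $p$ satisfy $p(T)\ge r(T)+q(T)$ for all $T\in\U(\Gamma)$, with equality if $T$ is empty or a single bundle. By \eqref{eq:support},
\[
u_i:=v_i(X_i)-p(X_i)\ =\ w_i(X_i)-q(X_i)\ \ge\ w_i(T)-q(T)\ \ge\ v_i(T)-p(T).
\]

\emph{Welfare.} Line~5 ensures that a merged bundle is held at the end of the iteration that creates it, and at the end of every later iteration that it survives. So each unsold bundle is one of the original sets $Y_j$, and its price is $r(Y_j)$. For such a $j$, stability gives $u_j\ge v_j(Y_j)-r(Y_j)=r(Y_j)$. Taking $T=\emptyset$ shows that all other utilities are nonnegative. Therefore
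\[
\SW(\bX)\ =\ \sum_{i=1}^n p(X_i)+\sum_{i=1}^n u_i\ \ge\ r(M\setminus X_0)+r(X_0)\ =\ \tfrac12\SW(\bY).\qedhere
\]
\end{proof}

Choosing $\bY$ to maximize welfare gives the existence statement.

\begin{corollary}[\cite{FGL}]
Every market with monotone normalized valuations has a CWE whose social welfare is at least half the optimum.
\end{corollary}

\section{Poly-time implementation}
\label{sec:poly}

Algorithm~\ref{alg:main} needs no redesign to run in polynomial time. We use two standard facts about explicitly given weighted graphs. A maximum-weight matching (not necessarily perfect) in a bipartite graph can be found in strongly polynomial time \cite{Kuhn,Munkres}. So can the lengths of longest walks in a directed graph without positive cycles \cite{Bellman}.

\begin{theorem}
\label{th:poly}
For monotone normalized valuations, Algorithm~\ref{alg:main} can be implemented in polynomial time, with $O(n^4)$ demand queries over bundles and $O(n^4)$ value queries.
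\end{theorem}

\begin{proof}
We must find an optimal relaxed allocation for each of at most $n$ partitions $\Gamma$, each having at most $n$ bundles.

For each buyer $i$, first find a set $S_i$ that maximizes $w_i$ over $\U(\Gamma)\setminus\Gamma$. Such a set is empty or contains two distinct bundles $B,C$. For each pair $B,C$, ask a demand query in which $B$ and $C$ are free and every other bundle costs its reserve, and add $B$ and $C$ to the answer. By monotonicity the enlarged set is still demanded. On sets containing $B\cup C$, utility in this query equals $w_i$ plus the constant $r(B\cup C)$, so the enlarged set maximizes $w_i$ among them. Let $S_i$ be the best of $\emptyset$ and these at most $\binom n2$ candidates.

Entries outside $\Gamma$ are unconstrained in a relaxed allocation, so a buyer $i$ who does not hold a single bundle may as well take $S_i$. An optimal relaxed allocation is thus obtained from a maximum-weight matching between buyers and bundles, with weight $w_i(B)-w_i(S_i)$ on the edge $(i,B)$, by giving $S_i$ to each unmatched buyer $i$. This uses $O(n^3)$ queries per partition.

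Finally, in the graph of Lemma~\ref{lem:prices} only $X_1,\dots,X_n$ have outgoing arcs. The surcharges of the held bundles in line~7 are therefore lengths of longest walks on these at most $n$ vertices, and all other surcharges are zero.
\end{proof}

Theorems~\ref{th:sw} and~\ref{th:poly} together prove the result stated in the introduction.

\section{Open Problems}

The argument above does not narrow the gap, left open in \cite{FGL}, between the guarantee of $1/2$ and the upper bound of $2/3$. The particular choice of reserves matters only in the last step of the proof of Theorem~\ref{th:sw}, and the order of the merges is arbitrary. Can either freedom be used to improve the guarantee?

Like the original proof, ours asks demand queries about bundles chosen by the seller. It does not settle whether demand queries with prices on individual items would suffice.

\end{document}
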